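# Sharp Convergence Rates for Mollified Irrigation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bressan, Vecchiato and Zikatanov proved that irrigation functionals with a mollified multiplicity Γ-converge to the ramified transport cost. We determine the optimal exponent of convergence of the minimum values, uniformly over the irrigated measure, in every dimension $d\ge2$ and for all $1-1/d<\alpha<1$. Three regimes occur, depending on the decay of the mollifier. For each of the three kernels proposed by those authors, the upper and lower bounds agree up to a constant.

## 1. Introduction

This paper estimates the error made when a ramified transport cost is replaced by its mollified version.

In ramified transport, moving a mass $m$ over a length $l$ costs $m^\alpha l$, with $\alpha<1$. The model goes back to Gilbert [5] and was extended to general measures in [7, 14]; see also the monograph [1]. The cost is neither convex nor continuous, and computations often rely on a regularization. For the elliptic approximation of Oudet and Santambrogio [11], Monteil [9] proved uniform upper estimates and Γ-convergence under a divergence constraint.

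Bressan, Vecchiato and Zikatanov [2] introduced a Lagrangian regularization, in which a path at distance $r$ from a point contributes to its multiplicity with weight $J(r/\varepsilon)$. They proved that the resulting functionals have minimizers and Γ-converge to the irrigation cost [2, Theorems 3.3 and 4.3]. Their argument rests on Fatou's lemma and gives no error bound. To our knowledge, no rate has been established since.

Here we give a quantitative form of their convergence theorem. Let $\Delta(\varepsilon)$ be the supremum of the difference between the true and the mollified minimum cost, over all probability measures on the unit ball. If $J(r)$ decays like $r^{-p}$, we prove that
$$c\,\varepsilon^\sigma\le\Delta(\varepsilon)\le C\,\varepsilon^\sigma|\log\varepsilon|^{\nu-1},\qquad \sigma\doteq\min\Big\{\beta,\ \frac{p\beta}{d},\ \frac{p\alpha}{p+1}\Big\}.\tag{1.1}$$
Here $\beta\doteq1-d(1-\alpha)$, and $\nu$ is the number of entries attaining the minimum. Thus the logarithm appears only at the transitions between regimes, where we do not know its optimal power. For the kernels listed in [2], the error has exact order $\varepsilon^\beta$ if $J(r)=e^{-r}$ or $J(r)=(1-r)_+$, and exact order $\varepsilon^{\beta/d}$ if $J(r)=1/(1+r)$.

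Section 2 recalls the definitions. Section 3 bounds the flux through a ball by the mollified energy nearby. In Section 4 we turn an arbitrary plan into a network of well separated geodesic arcs, whose true cost exceeds the mollified cost only by an additive error. Section 5 chooses the separation adaptively and proves the upper bound in (1.1). The examples in Section 6 give the lower bound.

Section 4 borrows three ideas. The splitting of the cost into a travel term and a construction term underlies the work of Lohmann, Schmitzer and Wirth [6]. Our weighted distance is an analogue of Santambrogio's landscape function [13]. Merging flows at random, with probabilities proportional to their masses, is a device of Meyerson, Munagala and Plotkin [8]; see also the greedy construction in random order in [3]. For other occurrences of the exponent $\beta$ we refer to [10, 12, 13].

## 2. Review of irrigation costs and their mollification

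Throughout, $d\ge2$ and $1-1/d<\alpha<1$. We set $a\doteq1-\alpha$, so that $a<1/2<\alpha$ and $\beta=1-da>0$. Balls are closed, and $\Omega\doteq B(0,1)$. A dyadic number is an integer power of 2. Unless stated otherwise, the constants $c,C>0$ depend only on $d$, $\alpha$ and the kernel.

**Definition 2.1 (irrigation plan).** Let $\mu$ be a probability measure on $\Omega$, and let $\Theta=[0,1]$. An irrigation plan for $\mu$ is a measurable map $\chi:\Theta\times\mathbb R_+\to\mathbb R^d$ whose paths $\gamma_\theta\doteq\chi(\theta,\cdot)$ are 1-Lipschitz, start at the origin, are eventually constant, and have endpoints distributed according to $\mu$. We write $d_\theta(x)\doteq\min_t|\gamma_\theta(t)-x|$, and define a measure $\lambda$ by
$$\int\phi\,d\lambda\doteq\int_\Theta\int_{\gamma_\theta}\phi\,ds\,d\theta .$$

As in [2], a *kernel* is a nonincreasing Lipschitz function $J:\mathbb R_+\to[0,1]$ with $J(0)=1$ and $J(+\infty)=0$. We set $J_\varepsilon(r)\doteq J(r/\varepsilon)$.

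**Definition 2.2 (irrigation costs).** The multiplicity and the mollified multiplicity are
$$|x|_\chi\doteq\operatorname{meas}\{\theta\,;\ d_\theta(x)=0\},\qquad W(x)\doteq\int_\Theta J_\varepsilon(d_\theta(x))\,d\theta .$$
The corresponding costs are
$$\mathcal E^\alpha(\chi)\doteq\int|x|_\chi^{-a}\,d\lambda,\qquad \mathcal E^\alpha_\varepsilon(\chi)\doteq\int W^{-a}\,d\lambda .$$
Their infima over all plans for $\mu$ are denoted by $\mathcal I^\alpha(\mu)$ and $\mathcal I^\alpha_\varepsilon(\mu)$. Finally,
$$\Delta(\varepsilon)\doteq\sup_\mu\big(\mathcal I^\alpha(\mu)-\mathcal I^\alpha_\varepsilon(\mu)\big).$$

Since $|x|_\chi\le W(x)\le 1$, one has $\mathcal E^\alpha_\varepsilon\le\mathcal E^\alpha$. Projecting all paths onto $\Omega$ increases neither lengths nor distances, and hence increases neither cost. We therefore consider only plans with values in $\Omega$.

We use the following standard facts [1, 14].

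- **(P1)** A measure of mass $m$ supported in $B(x,r)$ can be irrigated from $x$ at cost at most $Crm^\alpha$.
- **(P2)** The cost $\mathcal E^\alpha$ is subadditive under superposition and concatenation of plans.
- **(P3)** The infimum $\mathcal I^\alpha(\mu)$ is attained. If $\mu$ consists of finitely many atoms, it is attained on a finite tree with straight edges, each carrying the total mass of the atoms beyond it.

We also use Young's inequality, in the form
$$M^q\le q\,Mw^{q-1}+(1-q)\,w^q,\qquad M\ge0,\quad w>0,\quad 0<q<1.\tag{2.1}$$

## 3. A local bound on the flux

From here through Proposition 5.2, the kernel is $J(r)=\min\{1,r^{-p}\}$, with $p>0$. Given a plan, define the flux through a ball and the tail of the multiplicity by
$$F(x,r)\doteq\operatorname{meas}\{\theta\,;\ d_\theta(x)\le r\},\qquad \tau(x,r)\doteq\int_\Theta J_\varepsilon\big(\max\{r,d_\theta(x)\}\big)\,d\theta .$$
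Clearly $W(x)\le F(x,r)+\tau(x,r)$ and $W(x)=\tau(x,\varepsilon)$. Since $J(s)\le k^pJ(t)$ whenever $k\ge1$ and $t\le ks$, the triangle inequality gives
$$\tau(y,s)\le\Big(\frac{r+|x-y|}{s}\Big)^p\tau(x,r)\qquad\text{for }0<s\le r.\tag{3.1}$$

**Proposition 3.1.** *Let $0<q<1$, $m>0$ and $|x|\ge4r$. Then, with $C=C(p,q)$,*
$$rF(x,r)^q\le C\int_{B(x,4r)}(W+m)^{q-1}d\lambda+Cr\big(\tau(x,r)+m\big)^q .$$

**Proof. 1.** If $r\le\varepsilon$, then $F(x,r)\le\tau(x,r)$. We may thus assume $r>\varepsilon$ and $F(x,r)>0$. Set $Y\doteq W+m$ and $\phi\doteq m+3^p\tau(x,r)$. Let $e$ be the restriction of $Y^{q-1}\lambda$ to $B(x,4r)$, and let $|e|$ be its mass.

Let $y\in B(x,2r)$, let $d_\theta(y)\le r$, and put $t\doteq\max\{\varepsilon,d_\theta(y)\}$. Since $|y|\ge2t$, the path $\gamma_\theta$ has length at least $t$ inside $B(y,2t)\subset B(x,4r)$. On this ball, (3.1) gives $Y\le(3t/\varepsilon)^pY(y)$. Hence
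$$J_\varepsilon(d_\theta(y))\,Y(y)^{q-1}\le C\,\varepsilon^{pq}\,t^{-1-pq}\int_{\gamma_\theta\cap B(y,2t)}Y^{q-1}ds .$$
The paths with $d_\theta(y)\le r$ contribute at least $Y(y)-\phi$ to $Y(y)$. Integrating over them, and distinguishing whether $Y(y)\le2\phi$ or not, we obtain
$$Y(y)^q\le(2\phi)^q+C\int k(|y-y'|)\,de(y'),\qquad k(u)\doteq\frac{\varepsilon^{pq}}{(\varepsilon+u)^{1+pq}}.\tag{3.2}$$

**2.** Among the paths meeting $B(x,r)$, choose one along which the integral of $Y^{q-1}$ inside $B(x,4r)$ is at most $|e|/F(x,r)$. For $r\le u\le2r$, let $y(u)$ be its first point at distance $u$ from $x$. Then
$$\int_r^{2r}Y(y(u))^{q-1}du\le\frac{|e|}{F(x,r)},\qquad\int_r^{2r}Y(y(u))^q\,du\le Cr\phi^q+C|e| .$$
The second bound follows from (3.2), because $|y(u)-y'|\ge\big|u-|y'-x|\big|$ and $\int_0^\infty k=1/(pq)$. To conclude, apply (2.1) with $M=F(x,r)$ and $w=Y(y(u))$, and integrate in $u$. ∎

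## 4. From a mollified plan to a network

Fix a plan $\chi$ for $\mu$ with finite mollified cost, and a number $m>0$. Set
$$e\doteq(W+m)^{-a}\lambda .$$
A constant $\Lambda=\Lambda(d,\alpha,p)\ge1$ will be chosen in the proof of Lemma 4.1. Until that choice, the constants $C$ do not depend on $\Lambda$. Put $K\doteq21\Lambda^a$ and $\kappa\doteq1/(10K)$.

Let $\rho:\Omega\to(0,\infty)$ be any $\kappa$-Lipschitz function. Choose a maximal family of points $x_i\in\Omega$ such that
$$|x_i-x_j|\ge\tfrac18\min\{r_i,r_j\}\quad\text{for }i\ne j,\qquad r_i\doteq\rho(x_i).\tag{4.1}$$
This family is finite, and the balls $B(x_i,r_i/8)$ cover $\Omega$. Set $B_i\doteq\Omega\cap B(x_i,r_i)$. By the Lipschitz bound,
$$B_j\cap B(x,K\rho(x))\neq\emptyset\quad\Longrightarrow\quad\rho(x)/2\le r_j\le2\rho(x).\tag{4.2}$$
In particular, the overlap of the sets $B_i$ is bounded in terms of $d$ alone. Errors will be measured by
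$$N(t)\doteq\#\{i\,;\ r_i>t\},\qquad D\doteq\int_0^\infty N(t)^a\,dt,\qquad H\doteq D+\sum_ir_i\big(\tau(x_i,r_i)+m\big)^\alpha .$$
Minkowski's inequality, applied to $r_i=\int_0^\infty\mathbf 1_{\{r_i>t\}}dt$, gives
$$\Big(\sum_ir_i^{1/a}\Big)^a\le D.\tag{4.3}$$

We now replace $W+m$ by a piecewise constant majorant. Define
$$f_i\doteq9^p\tau(x_i,r_i)+m+(r_i/D)^{1/a}+\mathbf 1_{B_i}(0),\qquad v_i\doteq F(x_i,r_i/4)+f_i,$$
$$w(x)\doteq\max\{v_i\,;\ x\in B_i\},\qquad\delta_i\doteq2r_iv_i^{-a}.$$
Let $i(x)$ be the first index attaining this maximum. We have
$$w\ge W+m,\qquad\delta_i\le2D,\qquad\sum_ir_if_i^\alpha\le CH,\qquad r_iv_i^\alpha\le C\big(e(B_i)+r_if_i^\alpha\big).\tag{4.4}$$
The first inequality follows from (3.1), choosing $i$ with $|x-x_i|\le r_i/8$. The second holds because $v_i\ge(r_i/D)^{1/a}$. The third follows from (4.3) and the bounded overlap. The last is Proposition 3.1 if $0\notin B_i$; otherwise $v_i\le2f_i$.

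The weight $g\doteq w^{-a}$ is lower semicontinuous and lies between two positive constants. Hence the length $\int g\,ds$ defines a geodesic distance $d_g$ on $\Omega$. Since $B_i$ is convex and $g\le v_i^{-a}$ on it, its $d_g$-diameter is at most $\delta_i$. Set $z\doteq d_g(0,\cdot)$. Comparing with the paths of $\chi$, we find
$$\int z\,d\mu\le\int g\,d\lambda\le e(\Omega).\tag{4.5}$$

By an *arc* we mean a closed subarc $\Gamma$ of a minimizing geodesic issuing from the origin. Along an arc, $z$ is injective and $dz=g\,ds$. Its *tube* and its *scale* are
$$U(\Gamma)\doteq\{y\in\mathbb R^d\,;\ |y-x|<K\rho(x)\text{ for some }x\in\Gamma\},\qquad R(\Gamma)\doteq\max\{r_i\,;\ B_i\subset U(\Gamma)\}.$$
By (4.2), every $B_i$ meeting $\Gamma$ lies in the tube, and $\rho\le2R(\Gamma)$ on $\Gamma$. Finally, let
$$\bar e\doteq e+2D(\mu+\mu_0),$$
where $\mu_0$ is the unit mass at the origin.

The next lemma bounds the true cost of one arc. It is essential that the two leading coefficients add up to $\alpha+a=1$.

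**Lemma 4.1.** *For a suitable $\Lambda$ the following holds. Let $\Gamma$ be an arc with tube $U$ and scale $R$, and let $M:\Gamma\to(0,\overline M]$ be nonincreasing as a function of $z$. Then*
$$\int_\Gamma M^\alpha ds\le\alpha\int_\Gamma M\,dz+a\,\bar e(U)+C_*R\,\overline M^{\,\alpha}+C\sum_{B_i\subset U}r_if_i^\alpha ,$$
*where $C_*=C_*(d,\alpha,p)$.*

**Proof. 1.** On the set $\Gamma^0\doteq\{w\le M/4\}$ we have $M^\alpha\le\alpha Mg$, because $4^a(1-a)\ge1$ for $0\le a\le1/2$. At each other point $x\in\Gamma$, let $b=b(x)$ be the dyadic number such that
$$b/2\le\max\{M(x),\,w(x)/\Lambda\}<b .$$
At these points,
$$M<b,\qquad b/8<w<\Lambda b,\qquad M^\alpha ds\le\Lambda^ab\,dz.\tag{4.6}$$
Set $\mathcal B(x)\doteq\{y\,;\ d_g(x,y)\le2\delta_{i(x)}\}$. We divide $\Gamma\setminus\Gamma^0$ into three sets.

- $\Gamma^1$ consists of the points $x$ for which some $x'\in\Gamma$ satisfies $M(x')\ge b(x)$ and $|z(x)-z(x')|\le30R\,b(x)^{-a}$.
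- $\Gamma^2$ consists of the remaining points $x$ for which $\mathcal B(x)$ meets $\{w\ge\Lambda b(x)/2\}$.
- $\Gamma^3$ is the rest.

Since $M$ is monotone, the points of $\Gamma^1$ with a given value of $b$ lie in a $z$-interval of length $30Rb^{-a}$. Moreover $b\le\overline M$. By (4.6),
$$\int_{\Gamma^1}M^\alpha ds\le C\Lambda^aR\,\overline M^{\,\alpha}.\tag{4.7}$$

**2.** Let $x\in\Gamma^2\cup\Gamma^3$. Consider a curve from $x$ of $g$-length at most $2\delta_{i(x)}$, along which $w<\Lambda b(x)/2$ except possibly at its end. Its Euclidean length is at most
$$4r_{i(x)}\Big(\frac{\Lambda b(x)}{2w(x)}\Big)^a\le16\Lambda^a\rho(x).\tag{4.8}$$
Therefore $\mathcal B(x)\subset U$ for every $x\in\Gamma^3$.

For $x\in\Gamma^2$, let $y$ be a $d_g$-nearest point of the closed set $\{w\ge\Lambda b(x)/2\}$, and put $j(x)\doteq i(y)$. By (4.8) and (4.2), $B_{j(x)}\subset U$ and $r_{i(x)}\le4r_{j(x)}$.

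The points $x\in\Gamma^2$ with given $j(x)=j$ and $b(x)=b$ satisfy $d_g(x,B_j)\le2\delta_{i(x)}$. They thus lie in a $z$-interval of length $Cr_jb^{-a}$, and their cost is at most $C\Lambda^ar_jb^\alpha$. Sum over the dyadic numbers $b\le2v_j/\Lambda$, and then over the indices $j$ that occur. Calling $X_2$ the union of these $B_j$, we obtain from (4.4) and the bounded overlap
$$\int_{\Gamma^2}M^\alpha ds\le C\Lambda^{a-\alpha}\sum_jr_jv_j^\alpha\le C_1\Lambda^{a-\alpha}\Big(e(X_2)+\sum_{B_i\subset U}r_if_i^\alpha\Big),\tag{4.9}$$
with $C_1$ independent of $\Lambda$. Since $a<\alpha$, we can now fix $\Lambda$ so that $C_1\Lambda^{a-\alpha}\le a$.

**3.** Let $I\doteq\{i(x)\,;\ x\in\Gamma^3\}$ and
$$X_3\doteq\bigcup_{i\in I}\{y\,;\ d_g(y,B_i)\le\delta_i\}\ \subset\bigcup_{x\in\Gamma^3}\mathcal B(x)\ \subset\ U.$$
We claim that $X_2\cap X_3=\emptyset$. Otherwise $B_{j(x)}$ meets $\mathcal B(x')$ for some $x\in\Gamma^2$ and $x'\in\Gamma^3$. Then
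$$\Lambda b(x)/2\le v_{j(x)}<\Lambda b(x')/2,$$
so that $b(x')\ge2b(x)$. Since $w(x')<\Lambda b(x')/2$, the definition of $b(x')$ forces $M(x')\ge b(x')/2\ge b(x)$. On the other hand,
$$|z(x)-z(x')|\le2\delta_{i(x)}+\delta_{j(x)}+2\delta_{i(x')}\le30R\,b(x)^{-a},$$
because each of the three indices satisfies $r_i\le R$ and $v_i\ge b(x)/8$. Hence $x\in\Gamma^1$, a contradiction.

**4.** Fix $\theta$, and parameterize $\gamma_\theta$ by $g$-length. Let $I_\theta$ be the set of $i\in I$ such that $\gamma_\theta$ meets $B_i$. For $i\in I_\theta$ choose $s_i$ with $\gamma_\theta(s_i)\in B_i$, and define
$$Z_\theta\doteq\bigcup_{i\in I_\theta}z(B_i),\qquad T_\theta\doteq\bigcup_{i\in I_\theta}[s_i-\delta_i,\,s_i+\delta_i].$$
For $y\in B_i$ and $y'\in B_k$, with $i,k\in I_\theta$, one has
$$|z(y)-z(y')|\le\delta_i+|s_i-s_k|+\delta_k.$$
If $s_i$ and $s_k$ lie in the same component of $T_\theta$, the right side is at most the length of that component. Hence $\operatorname{meas}Z_\theta\le\operatorname{meas}T_\theta$.

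At parameters in $T_\theta$, the path lies in $X_3$. The set $T_\theta$ can extend beyond an end of the parameter interval by at most $2D$, and only if the corresponding endpoint belongs to $X_3$. Integrating in $\theta$ gives
$$\int_\Theta\operatorname{meas}Z_\theta\,d\theta\le\bar e(X_3).$$
For $x\in\Gamma^3$, the definition of $v_{i(x)}$ gives $w(x)\le f_{i(x)}+\operatorname{meas}\{\theta\,;\ z(x)\in Z_\theta\}$. Consequently
$$\int_{\Gamma^3}w\,dz\le\bar e(X_3)+\sum_{i\in I}f_i\delta_i\le\bar e(X_3)+2\sum_{i\in I}r_if_i^\alpha.\tag{4.10}$$
On $\Gamma^3$ we use (2.1), which reads $M^\alpha ds\le\alpha M\,dz+aw\,dz$. The lemma follows from (4.7), (4.9), (4.10) and Step 3. ∎

To add up these estimates, we need a network whose arcs have disjoint tubes. We call the endpoint of an arc where $z$ is smallest its *foot*.

**Lemma 4.2.** *Let masses $m_k\ge0$, with sum 1, be placed at the points $x_k$, and let $L>0$. These masses can be irrigated along finitely many arcs $\Gamma_j$ and straight links so that, with $R_j\doteq R(\Gamma_j)$, the following holds.*

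*(i) The tubes $U(\Gamma_j)$ are pairwise disjoint. A mass $\overline M_j$ enters $\Gamma_j$ at its foot, and the flux $M$ along $\Gamma_j$ is positive and nonincreasing.*

*(ii) Each arc is fed by at most one link, with flux $\overline M_j$ and length at most $6KR_j$. Apart from these, there is at most one link for each $k$, with flux $m_k$ and length at most $3Kr_k$.*

*(iii) One has*
$$\alpha\sum_j\int_{\Gamma_j}M\,dz+L\sum_jR_j\overline M_j^{\,\alpha}\le\alpha\sum_km_kz(x_k)+\frac{LD}{a}.$$

**Proof. 1.** We use a random construction. Discard the zero masses. Put $z_k\doteq z(x_k)$, and let $\eta_k:[0,z_k]\to\Omega$ be a geodesic from $0$ to $x_k$, with $z(\eta_k(t))=t$. Call two points $x,y$ *close* if
$$|x-y|<K(\rho(x)+\rho(y)).$$
This relation is symmetric and open.

At each stage some arcs have been *built*, and some indices are *active*. Each active index $k$ owns a provisional arc $\Gamma_k=\eta_k([t_k,z_k])$, no point of which is close to a built arc. Its foot either is the origin or is linked to a built arc. Initially nothing is built, $t_k=0$, and all indices with $z_k>0$ are active.

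Two active indices are *neighbors* if their arcs contain a pair of close points. In particular, each active index is its own neighbor. Let $S_k$ be the total mass of the neighbors of $k$. For neighbors $j,k$, set
$$t_{kj}\doteq\sup\{t\in[t_k,z_k]\,;\ \eta_k(t)\text{ is close to a point of }\Gamma_j\}.$$
By compactness there is a point $q_{kj}\in\Gamma_j$ with
$$z(q_{kj})\le t_{jk},\qquad|q_{kj}-\eta_k(t_{kj})|\le K\big(\rho(q_{kj})+\rho(\eta_k(t_{kj}))\big)\le3K\rho(\eta_k(t_{kj})).\tag{4.11}$$

One step of the construction goes as follows. Select an active index $j$ with probability proportional to $m_j$. Build $\Gamma_j$, deactivate $j$, and freeze the value $S_j$. For every other neighbor $k$ of $j$, replace $t_k$ by $t_{kj}$, discard its old link, and link its new foot to $q_{kj}$. If $t_{kj}=z_k$, deactivate $k$; this mass is then served directly by its link.

Since closeness is an open relation, the arcs that remain active have no point close to $\Gamma_j$. The process stops after finitely many steps, and every outcome satisfies (i) and (ii).

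**2.** When $\Gamma_j$ is built, assign to it the toll $u_j\doteq LR_jS_j^{-a}$. At any stage, let $\pi_k$ be the $g$-length traveled along arcs on the route from $0$ to $x_k$, plus the tolls of the built arcs entered. Links are not counted. Put $o_k\doteq\pi_k-z_k$ and $\Phi\doteq\sum_km_k\pi_k$.

If $j$ is selected, $\pi_k$ changes only for the neighbors $k$ of $j$. By (4.11), its increase is at most
$$u_j+(o_j+t_{jk})-(o_k+t_{kj}).$$
This also holds for $k=j$. Multiply by $m_jm_k$ and sum over ordered pairs of neighbors. The last two terms cancel by symmetry. Hence the conditional expected increase of $\Phi$ is at most the conditional expectation of $u_jS_j=LR_jS_j^\alpha$.

Initially $\Phi=\sum_km_kz_k$. At the end $\Phi=\sum_j\big(\int_{\Gamma_j}M\,dz+u_j\overline M_j\big)$, where the sum runs over the built arcs. By (2.1),
$$LR_j\overline M_j^{\,\alpha}\le\alpha u_j\overline M_j+aLR_jS_j^\alpha .$$
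The expectation of the left side of (iii) is therefore at most
$$\alpha\sum_km_kz_k+L\,\mathbb E\sum_jR_jS_j^\alpha.\tag{4.12}$$

**3.** We claim that, for every $k$ and every $s>0$,
$$\mathbb P(\Gamma_k\text{ is built, with }S_k\ge s)\le m_k/s.\tag{4.13}$$
We may assume $m_k<s$. Define a process $Q$ as follows. Let $Q=1$ once the event in (4.13) has occurred, let $Q=m_k/s$ while $k$ is active and $S_k\ge s$, and let $Q=0$ otherwise. It suffices to show that $Q$ is a supermartingale.

Sets of neighbors only shrink. Thus $Q$ can increase only when $k$ is active, $S\doteq S_k\ge s$, and a neighbor of $k$ is selected. List the neighbors as $j_0=k,j_1,j_2,\dots$, with $t_{kj_1}\ge t_{kj_2}\ge\cdots$. If $j_n$ is selected and $k$ remains active, then by openness its remaining neighbors are among $j_0,\dots,j_{n-1}$. The indices $j_n$ whose predecessors have total mass at least $s$ have total mass at most $S-s$. Given that a neighbor is selected, the expected new value of $Q$ is therefore at most
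$$\frac{m_k}{S}+\frac{S-s}{S}\cdot\frac{m_k}{s}=\frac{m_k}{s}.$$
This proves (4.13).

**4.** By (4.13), the expected number of built arcs with $S_j\ge s$ is at most $1/s$. Since the tubes are disjoint, at most $N(t)$ built arcs have $R_j>t$. Hence
$$\mathbb E\sum_jR_jS_j^\alpha\le\int_0^\infty\!\!\int_0^\infty\alpha s^{-a}\min\{N(t),1/s\}\,ds\,dt=\frac Da .$$
By (4.12), some outcome satisfies (iii). ∎

The two lemmas combine into the following comparison.

**Proposition 4.3.** *For every $m>0$ and every positive $\kappa$-Lipschitz function $\rho$ on $\Omega$,*
$$\mathcal I^\alpha(\mu)\le\int(W+m)^{-a}\,d\lambda+CH .$$

**Proof.** Partition $\Omega$ into Borel sets $\Omega_k\subset B_k$, and put $m_k\doteq\mu(\Omega_k)$. By Hölder's inequality and (4.3), $\sum_kr_km_k^\alpha\le D$. By (4.4) and (4.5), $\sum_km_kz(x_k)\le e(\Omega)+2D$.

Irrigate the masses $m_k$ by Lemma 4.2, with $L=C_*+6K$. Then irrigate $\mu|_{\Omega_k}$ from $x_k$ by (P1). Using (P2), and Lemma 4.1 on each of the disjoint tubes, we obtain
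$$\begin{aligned}\mathcal I^\alpha(\mu)&\le\alpha\sum_j\int_{\Gamma_j}M\,dz+L\sum_jR_j\overline M_j^{\,\alpha}+a\,\bar e(\Omega)+C\sum_ir_if_i^\alpha+CD\\&\le\alpha\,e(\Omega)+a\,e(\Omega)+CH.\end{aligned}$$
Since $\alpha+a=1$, this is the claim. ∎

## 5. Rate of convergence of the mollified costs

It remains to choose $\rho$. A small value of $\rho$ reduces $D$ but increases the tails, especially near large fluxes. We thus need to know that large fluxes occupy little volume.

Let $\varepsilon=2^{-n}$. In this section $r$ and $\ell$ denote dyadic numbers. Define
$$\psi(r,\ell)\doteq r^\alpha\ell^{-(d-1)a}\min\Big\{1,\frac{\ell J_\varepsilon(r)}{r}\Big\}^{\beta/d},\qquad\omega\doteq\sum_{\varepsilon\le r\le\ell\le1}\psi(r,\ell),\qquad h\doteq\omega^{1/\beta}.$$
In the coordinates $(-\log_2r,-\log_2\ell)$, the sum runs over the triangle with vertices $(n,n)$, $(0,0)$, $(n,0)$. The segment from $(n,n)$ to $(np/(p+1),0)$ cuts it into two triangles, on each of which $-\log_2\psi$ is affine. Its values at the three vertices and at the fourth point are, respectively,
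$$n\beta,\qquad np\beta/d,\qquad n\alpha,\qquad np\alpha/(p+1).$$
Since $\alpha>\beta$, at most $C(1+k)^2n^{\nu-1}$ lattice points satisfy $-\log_2\psi\le n\sigma+k$. Summing over $k$ gives
$$\omega\le C\varepsilon^\sigma|\log\varepsilon|^{\nu-1}.\tag{5.1}$$
Moreover $h\ge\varepsilon$ and $h^d\ge\varepsilon^p$. We take $\varepsilon$ so small that $h\le1$.

**Lemma 5.1.** *There is a constant $C_0$ with the following property. Suppose that, for some $A\ge1$,*
$$\lambda\{W\le m\}\le A\,m^{1/d}\qquad\text{for all }m\ge h^d.\tag{5.2}$$
*For $h\le r\le\ell\le1$, define $E(r,r)\doteq\Omega$ and*
$$E(r,\ell)\doteq\big\{x\in\Omega\,;\ F(x,r)\ge\max\{\ell^d,\,C_0\tau(x,r)\}\big\}\qquad\text{if }\ell>r .$$
*Then the $2r$-neighborhood of $E(r,\ell)$ has volume at most $CA(r/\ell)^{d-1}$.*

**Proof.** We may assume $\ell>r$. Let $x\in E(r,\ell)$ with $|x|\ge4r$. Apply Proposition 3.1 with $q=1/4$ and $m=\ell^d/C_0$. If $C_0$ is large, the last term is absorbed on the left side, and we get
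$$r\ell^{d/4}\le C\int_{B(x,4r)}(W+\ell^d)^{-3/4}d\lambda .$$
By (5.2), and since $1/d<3/4$,
$$\int(W+\ell^d)^{-3/4}d\lambda\le CA\sum_{k\ge0}(2^k\ell^d)^{1/d-3/4}\le CA\,\ell^{1-3d/4}.$$
Thus a $9r$-separated set of such points has at most $CA\ell^{1-d}/r$ elements. It follows that $E(r,\ell)$ is covered by $1+CA\ell^{1-d}/r$ balls of radius $9r$, which gives the volume bound. ∎

For nearly optimal plans, the assumption (5.2) improves itself.

**Proposition 5.2.** *Let $\chi$ be a plan for $\mu$ with $\mathcal E^\alpha_\varepsilon(\chi)\le\mathcal I^\alpha(\mu)$. Then (5.2) holds with $A\le C$, and*
$$\mathcal I^\alpha(\mu)\le\mathcal E^\alpha_\varepsilon(\chi)+C\omega .$$

**Proof. 1.** By (P1), $\lambda(\Omega)\le\mathcal E^\alpha_\varepsilon(\chi)\le C$. Hence there is a smallest $A\in[1,\infty)$ satisfying (5.2).

Fix $\ell_0\in[h,1]$, not necessarily dyadic, and let $m=\ell_0^d$. For each pair $h\le r\le\ell\le1$ with $E=E(r,\ell)$ nonempty, set
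$$V\doteq A(r/\ell)^{d-1},\qquad s\doteq\min\big\{r,\ (V\ell^dJ_\varepsilon(r))^{1/d}\big\}.$$
Since $a+\beta/d=1/d$ and $\beta+(d-1)a=\alpha$, we have
$$V^as^\beta\le A^{1/d}\psi(r,\ell).\tag{5.3}$$
We shall apply Proposition 4.3 with $\rho=\kappa\hat\rho$, where
$$\hat\rho(x)\doteq\max\Big\{\ell_0,\ \max_{(r,\ell)}\big(s-\operatorname{dist}(x,E)\big)\Big\}\le1 .$$
By (4.1), at most $Ct^{-d}$ points $x_i$ satisfy $\hat\rho(x_i)\ge t$. Using also Lemma 5.1, for each pair we obtain
$$\#\{i\,;\ \hat\rho(x_i)\ge t,\ \operatorname{dist}(x_i,E)\le r\}\le CVt^{-d}\qquad\text{for }0<t\le r.\tag{5.4}$$

**2.** For $t<\ell_0$ we have $N(\kappa t)\le C\ell_0^{-d}$. For $t\ge\ell_0$, (5.4) gives $N(\kappa t)\le C\sum Vt^{-d}$, where the sum runs over the pairs with $s>t$. Since $da<1$,
$$D\le C\ell_0^\beta+C\sum_{(r,\ell)}\int_0^sV^at^{-da}dt\le C\ell_0^\beta+C\sum_{(r,\ell)}V^as^\beta.\tag{5.5}$$

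**3.** We next estimate the tails. For $x\in\Omega$ and $h\le r\le1$, the definitions give
$$\tau(x,r/2)\le\tau(x,r)+J_\varepsilon(r/2)F(x,r),\qquad F(x,r)\le C_0\tau(x,r)+2^d\sum_{r\le\ell\le1}\ell^d\,\mathbf 1_{E(r,\ell)}(x).$$
Moreover $\tau(x,1)\le\varepsilon^p\le m$, and $\prod_{r\ge\varepsilon}\big(1+C_0J_\varepsilon(r/2)\big)\le C$. Iterate from $r=1$ down to the smallest dyadic number that is at least $\hat\rho(x_i)$, and then use (3.1). This yields
$$\tau(x_i,r_i)\le Cm+C\sum_{(r,\ell)\,:\ r>\hat\rho(x_i)}\ell^dJ_\varepsilon(r)\,\mathbf 1_{E(r,\ell)}(x_i).$$

If a pair contributes to this sum for some $i$, then $s\le\hat\rho(x_i)<r$, and therefore $\ell^dJ_\varepsilon(r)=s^d/V$. For a fixed pair, apply (5.4) with $t=s,2s,4s,\dots$ Since $d\ge2$, the sum of $r_i$ over the indices to which the pair contributes is at most $CVs^{1-d}$. In the same way, $\sum_ir_i\le C\ell_0^{1-d}$. By subadditivity of $t\mapsto t^\alpha$,
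$$\sum_ir_i\big(\tau(x_i,r_i)+m\big)^\alpha\le C\ell_0^\beta+C\sum_{(r,\ell)}Vs^{1-d}\Big(\frac{s^d}{V}\Big)^\alpha=C\ell_0^\beta+C\sum_{(r,\ell)}V^as^\beta.\tag{5.6}$$

**4.** By (5.3), (5.5) and (5.6), $H\le C\ell_0^\beta+CA^{1/d}\omega\le CA^{1/d}\ell_0^\beta$. Proposition 4.3 thus gives
$$\mathcal I^\alpha(\mu)\le\int(W+m)^{-a}d\lambda+CA^{1/d}m^{\beta/d}\qquad\text{for all }m\in[h^d,1].\tag{5.7}$$
By assumption, $\int W^{-a}d\lambda\le\mathcal I^\alpha(\mu)$. Therefore
$$(1-2^{-a})\,m^{-a}\,\lambda\{W\le m\}\le\int\big(W^{-a}-(W+m)^{-a}\big)d\lambda\le CA^{1/d}m^{\beta/d}.$$
This means that $\lambda\{W\le m\}\le CA^{1/d}m^{1/d}$. The same bound holds for $m>1$, because $\lambda(\Omega)\le C$. By the minimality of $A$ we get $A\le CA^{1/d}$, and hence $A\le C$. Taking $m=h^d$ in (5.7) completes the proof. ∎

We can now prove the main estimate, for a general kernel.

**Theorem 5.3.** *Let $d\ge2$ and $1-1/d<\alpha<1$. Let $J$ be a kernel such that $J(r)\le C_Jr^{-p}$ for all $r>0$, where $p>0$. Define $\sigma$ and $\nu$ as in (1.1). Then, for every probability measure $\mu$ on $\Omega$ and every $0<\varepsilon\le1/2$,*
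$$0\le\mathcal I^\alpha(\mu)-\mathcal I^\alpha_\varepsilon(\mu)\le C\,\varepsilon^\sigma|\log\varepsilon|^{\nu-1},$$
*where $C$ depends only on $d$, $\alpha$, $p$ and $C_J$.*

**Proof.** By (P1), it suffices to consider small $\varepsilon$. Let $\varepsilon'$ be the smallest dyadic number with $\varepsilon'\ge C_J^{1/p}\varepsilon$. Then $J_\varepsilon(r)\le\min\{1,(\varepsilon'/r)^p\}$. Enlarging the kernel can only lower the mollified cost, so we are reduced to the setting of Proposition 5.2. That proposition gives $\mathcal I^\alpha(\mu)\le\mathcal E^\alpha_\varepsilon(\chi)+C\omega$ whenever $\mathcal E^\alpha_\varepsilon(\chi)\le\mathcal I^\alpha(\mu)$. For all other plans this inequality is trivial. We conclude by (5.1). ∎

**Remark 5.4 (tree shapes).** By scaling, for measures of mass at most $M$ supported in $B(0,R)$, the error is at most $M^\alpha R\,\Delta(\varepsilon/R)$. Consider the minimization of $\mathcal I^\alpha+\mathcal G$ over any class of such measures, where $\mathcal G$ is an arbitrary functional. The models for roots and branches in [2, Section 7] have this form. Every minimizer of $\mathcal I^\alpha_\varepsilon+\mathcal G$ in the class is then optimal for $\mathcal I^\alpha+\mathcal G$ up to the same error.

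## 6. Optimality of the exponents

The first two exponents in (1.1) already arise for a uniform distribution of mass.

**Example 6.1 (uniform measure).** Let $J$ be any kernel, and let $\mu$ be the normalized Lebesgue measure on $\Omega$. We show that
$$\mathcal I^\alpha(\mu)-\mathcal I^\alpha_\varepsilon(\mu)\ge c\,m_\varepsilon^{\beta/d},\qquad m_\varepsilon\doteq\min_{y\in\Omega}\int J_\varepsilon(|y-x|)\,d\mu(x).\tag{6.1}$$

**1.** Let $\chi$ be optimal for $\mathcal I^\alpha(\mu)$. It satisfies the assumption of Proposition 5.2 for the kernel $\min\{1,1/r\}$ and every small dyadic parameter $\varepsilon'$. As $\varepsilon'\to0$, both $h$ and $\sup_x\tau(x,r)\le\varepsilon'/r$ tend to zero. Lemma 5.1 therefore gives
$$\mu\{x\,;\ F(x,r)\ge\ell^d\}\le C(r/\ell)^{d-1}\qquad\text{for all dyadic }r<\ell\le1 .$$
Take $r=\eta\ell$, where $\eta$ is a small dyadic constant. Then at least half of the particles end at a point $x$ with $|x|\ge r$ and $F(x,r)<\ell^d$. Each of them travels a length at least $r$ inside $B(x,r)$, where the multiplicity is less than $\ell^d$.

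**2.** The distance from a point to a path is at most its distance to the endpoint. Hence $W\ge m_\varepsilon$ on $\Omega$. Let $\ell$ be the largest dyadic number with $2\ell^d\le m_\varepsilon$. Then
$$\mathcal E^\alpha(\chi)-\mathcal E^\alpha_\varepsilon(\chi)=\int\big(|y|_\chi^{-a}-W(y)^{-a}\big)d\lambda\ge\frac r2\,(1-2^{-a})\,\ell^{-da}\ge c\,m_\varepsilon^{\beta/d}.$$
This proves (6.1).

The third exponent arises when many short branches benefit from a nearby trunk.

**Example 6.2 (a comb).** Assume that $J(r)\ge c\,r^{-p}$ for $r\ge1$. Let $n\ge4$ and $s\doteq1/(2n)$. In a coordinate plane, place a mass $1/2$ at $(1/2,0)$, and a mass $m\doteq s/4$ at each point $(ks,ls)$, with $1\le k\le n$ and $1\le l\le4$. This defines a probability measure $\mu$ on $\Omega$. Let $G(t)$ be the mass with first coordinate greater than $t$, and set $G_0\doteq\int_0^{1/2}G(t)^\alpha dt$.

**1.** Consider an optimal tree as in (P3), with edge lengths $l_i$ and fluxes $M_i\ge m$. Its length is at least $4n\cdot s/2=1$, since it joins $4n$ points at mutual distances at least $s$. Put $\xi\doteq(2-2^\alpha)m^\alpha$. By concavity, the function $M\mapsto M^\alpha-\xi$ is subadditive on $[m,\infty)$. It is also positive and increasing there. For a.e. $t\in(0,1/2)$, the edges crossing the hyperplane with first coordinate $t$ carry a total flux of at least $G(t)$. Hence
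$$\mathcal I^\alpha(\mu)=\sum_il_i(M_i^\alpha-\xi)+\xi\sum_il_i\ge G_0-\frac\xi2+\xi\ge G_0+c\,s^\alpha .$$

**2.** Now move each particle along the first axis, and then perpendicularly to its destination. The mollified cost along the axis is at most $G_0$. On the perpendicular segments, $W\ge\frac12J_\varepsilon(4s)$. For $s\ge\varepsilon$ this gives
$$\mathcal I^\alpha_\varepsilon(\mu)\le G_0+Cs\,(s/\varepsilon)^{pa}=G_0+Cs^\alpha\big(s^{p+1}/\varepsilon^p\big)^a .$$
Choose $n$ so that $s$ is within a factor 2 of $\eta\,\varepsilon^{p/(p+1)}$, with $\eta>0$ a small constant. For all small $\varepsilon$ we obtain
$$\Delta(\varepsilon)\ge c\,\varepsilon^{p\alpha/(p+1)}.\tag{6.2}$$

These examples show that the exponent in Theorem 5.3 cannot be increased.

**Theorem 6.3.** *Let $d\ge2$ and $1-1/d<\alpha<1$, and let $J$ be a kernel. For all small $\varepsilon$ the following holds.*

*(i) If $J(r)$ lies between two positive multiples of $r^{-p}$ for $r\ge1$, then both inequalities in (1.1) hold.*

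*(ii) If $J$ decays faster than every power, in particular if $J(r)=e^{-r}$ or $J(r)=(1-r)_+$, then*
$$c\,\varepsilon^{1-d(1-\alpha)}\le\Delta(\varepsilon)\le C\,\varepsilon^{1-d(1-\alpha)}.$$

*(iii) If $J(r)=1/(1+r)$, then*
$$c\,\varepsilon^{\alpha-1+1/d}\le\Delta(\varepsilon)\le C\,\varepsilon^{\alpha-1+1/d}.$$

*In (ii) and (iii), the lower bound already holds for the normalized Lebesgue measure on $\Omega$.*

**Proof.** Since $J$ is continuous and $J(0)=1$, one always has $m_\varepsilon\ge c\,\varepsilon^d$. In case (i), also $m_\varepsilon\ge J_\varepsilon(2)\ge c\,\varepsilon^p$. All the lower bounds now follow from (6.1) and (6.2).

The upper bounds follow from Theorem 5.3. In case (ii), choose $p$ so large that $\beta$ is the only minimal entry in (1.1); this is possible because $\beta<\alpha$. In case (iii) we have $p=1$, and $\beta/d$ is strictly smaller than both $\beta$ and $\alpha/2$. ∎

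**Remark 6.4.** The restriction $\alpha>1-1/d$ is necessary for a uniform estimate. For $\alpha\le1-1/d$, the Lebesgue measure on $\Omega$ has infinite irrigation cost [4]. After normalization, its mollified cost along straight rays is at most $m_\varepsilon^{-a}$. Hence $\Delta(\varepsilon)=+\infty$.
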